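# The Max-Cut SDP Is P-Complete at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the storage and the number of sequential steps needed to solve the Max-Cut semidefinite program (SDP) must grow with the accuracy. We show that a Boolean circuit with $S$ gates and depth $D$ can be converted, in logarithmic space, into a bounded-degree graph whose SDP value, computed to relative error $1/(D^2\operatorname{polylog}S)$, reveals the output of the circuit. Hence approximating the Max-Cut SDP to relative error $n^{-\kappa}$ is P-complete for every $\kappa>0$. Unless every problem in P has polynomial-size circuits of arbitrarily small polynomial depth, no algorithm with polynomial work reaches relative error $\epsilon$ in depth $\epsilon^{-1/2+c}n^{o(1)}$, for any $c>0$. When the diagonal constraints may be violated by $\eta$ on average, the result is tight: up to logarithmic factors, the problem is equivalent to evaluating circuits of depth $1/\eta$. The main tool is a constant-degree sum-of-squares proof that a computation is correct, whose coefficients have total size nearly linear in its depth.

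## 1. Introduction

Large semidefinite programs are usually solved by first-order methods that never store the matrix variable. Sketching (Yurtsever et al., 2021) and Gaussian sampling (Shinde et al., 2021) reduce the working storage to a few vectors. Each iteration is cheap, but the number of iterations is polynomial in $1/\epsilon$, where $\epsilon$ is the accuracy. Interior point methods depend only logarithmically on $1/\epsilon$, but their iteration counts are polynomial in the dimension.

It is natural to ask whether both polynomials can be avoided. An algorithm with $\operatorname{polylog}(n/\epsilon)$ parallelizable iterations could also be run in $\operatorname{polylog}(n/\epsilon)$ working storage (Borodin, 1977).

**The Max-Cut SDP.** We study this question for the relaxation of Goemans and Williamson (1995). Pham et al. (2023) reformulate it as a smooth problem over matrices of unit trace. For diagonally dominant costs, their Frank-Wolfe method reaches relative error $\epsilon$ in $O(n/\epsilon)$ iterations with $O(n)$ working storage. Their experiments show an error closer to $1/t^2$ after $t$ iterations, with mild dependence on $n$. This raises the question of how much further the iteration count and the storage could fall.

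Matrix multiplicative weights and related methods need only $\operatorname{poly}(\epsilon^{-1}\log n)$ iterations (Arora & Kale, 2016; Carmon et al., 2019; Lee & Padmanabhan, 2020; Cai & Lindsey, 2025). Area convexity gives a count that is nearly linear in $1/\epsilon$ (Sherman, 2017; Jambulapati & Tian, 2023).

**Known lower bounds.** Polynomial lower bounds on parallel rounds are known when a convex function is available only through an oracle (Nemirovski, 1994; Bubeck et al., 2019; Diakonikolas & Guzmán, 2019). They do not constrain an algorithm that can read the cost matrix.

For explicit inputs, linear programming is P-complete (Dobkin et al., 1979). It remains so with nonnegative data (Trevisan & Xhafa, 1998), and when the objective need only be approximated over exactly feasible points (Serna, 1991; Megiddo, 1992). These reductions simulate a circuit gate by gate. An error can double at each level, so they tolerate only violations that are exponentially small in the depth. In the Max-Cut SDP a slightly infeasible point can always be repaired at slight cost, so this approach gives hardness only at exponentially small error. We are not aware of an earlier P-hardness result for it at inverse-polynomial error.

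The closest work in technique concerns interactive proofs with space-bounded verifiers (Fortnow & Lund, 1993; Goldwasser et al., 2015). Games against such verifiers can be written as linear programs, so that work already points towards hardness at moderate accuracy. We use the encoding of Goldwasser et al. (2015). Their soundness analysis needs a field larger than the circuit depth, and we replace it to avoid the resulting polynomial losses.

### 1.1. Our Contributions

Our main result, Theorem 4.3, maps a circuit of size $S$ and depth $D$ to a regular multigraph of constant degree. Let $\theta=1/(D\operatorname{polylog}S)$. If the circuit accepts, some cut attains a known eigenvalue bound. If it rejects, the SDP value falls short of that bound by a fraction $\Omega(\theta^2)$, even when the diagonal constraints are relaxed by $\theta$ on average. The theorem is unconditional, and it has three consequences.

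- **Completeness.** Relative error $n^{-\kappa}$ is P-complete, and inverse-polylogarithmic error captures exactly NC (Corollary 6.1). Working storage $\operatorname{polylog}(n/\epsilon)$ is therefore impossible unless all of P can be decided in polylogarithmic space.
- **A limit on acceleration.** Assume that some problem in P needs polynomial depth. Then no method with parallelizable iterations has error $n^{o(1)}t^{-2-c}$ after $t$ iterations, for any $c>0$ (Corollary 6.2). This covers methods that use eigenvectors, matrix exponentials or Newton steps. So no dimension-free guarantee can have a better exponent than the rate that Pham et al. observed.
- **An exact exponent for infeasibility.** If average violation $\eta$ is allowed, depth $\tilde O(1/\eta)$ suffices (Theorem 5.2), and the exponent is optimal under the same assumption. The best exponent for working storage equals the best exponent for evaluating circuits of a given depth (Corollary 6.3).

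The lower bounds on resources rest on complexity assumptions, since unconditional versions would separate P from NC or from logarithmic space. For the optimal value itself, with no violation allowed, we place the depth exponent between $1/2$ and $1$ and do not determine it.

## 2. Preliminaries

### 2.1. Notation and Terminology

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|$ for the Euclidean or spectral norm. The vector $\operatorname{diag}(X)$ is the diagonal of $X$, and $\operatorname{diag}^\star(z)$ is the diagonal matrix with diagonal $z$. The matrix $J$ is the orthogonal projection onto the all-ones vector $\mathbf 1$. Graphs may have parallel edges. The notation $\tilde O$ hides polylogarithmic factors.

Circuits have fan-in at most two, and circuit families are logspace-uniform. *Working storage* counts the bits used apart from a read-only input and a write-only output. An *$(S,D)$-circuit* consists of at most $S$ NAND gates and constants, and has depth at most $D$, where $1\le D\le S$. The bounds $S$ and $D$ are given with it. By padding, we assume that $S$ exceeds a large absolute constant.

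We use the following standard facts.

- Evaluating circuits is P-complete (Ladner, 1975).
- A uniform circuit of size $s$ and depth $d$ can be evaluated in space $O(d+\log s)$. Logspace functions have polynomial-size circuits of polylogarithmic depth (Borodin, 1977).
- Iterated sums and products of rationals, and integer division, are computable in logarithmic space (Hesse et al., 2002).
- Matrix powers with polynomially bounded exponent have polynomial-size circuits of polylogarithmic depth (Cook, 1985).

### 2.2. Approximate Solutions

For a symmetric $n\times n$ matrix $C$ and $\eta\ge0$, let

$$F_C(\eta):=\max\{\langle C,X\rangle:\ X\succeq0,\ \operatorname{tr}X=n,\ \|\operatorname{diag}(X)-\mathbf 1\|_1\le\eta n\}.$$

The value of the Max-Cut SDP is $F_C^*:=F_C(0)$. An *$(\epsilon,\eta)$-estimate* is a number $U$ such that

$$F_C^*-\epsilon n\le U\le F_C(\eta)+\epsilon n.$$

A solver provides such an estimate whenever it returns a PSD matrix of trace $n$ with suboptimality at most $\epsilon n$ and average constraint violation at most $\eta$.

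### 2.3. Expanders

**Lemma 2.1** (from Gabber & Galil, 1981)**.** *There is a constant $\Delta\ge2$ with the following property. For every $N$, one can compute in space $O(\log N)$ a symmetric stochastic $N\times N$ matrix $A$ such that $\Delta A$ is integral and $\|A-J\|\le1/2$.*

The cited graphs have a square number of vertices. For general $N$, start with $\lceil\sqrt N\rceil^2$ vertices and merge them into $N$ groups of size at most four. This does not decrease the spectral gap of the Laplacian. Then add loops to make the graph regular and lazy, and take a constant power.

Throughout, $\lambda:=2\Delta+8$.

## 3. Certifying a Computation with Small Coefficients

This section converts a circuit into one whose correctness has a sum-of-squares proof with small coefficients. The proofs appear in Appendix A.

### 3.1. Certificates

A *checked circuit* has no free inputs, and each gate $v$ computes a specified function of a set $\operatorname{in}(v)$ of at most two earlier gates. If $v$ evaluates to the bit $b$, we write $x_v^*=(-1)^b$. The circuit comes with a list of *checks*. A check is a nonempty set $R$ of at most three gates with $\prod_{v\in R}x_v^*=1$. For every XOR gate $v$ with inputs $a$ and $b$, the symmetric difference $\{v\}\triangle\{a\}\triangle\{b\}$ is a check.

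Introduce a variable $y_v$ for each gate. Its intended value is $1$ if the gate is evaluated correctly and $-1$ otherwise. We work with real polynomials modulo $y_v^2=1$, in the basis $y_T=\prod_{v\in T}y_v$. The sum of the absolute values of the coefficients, written $\|p\|_1$, is submultiplicative.

The polynomial $w_v:=(1-y_v)/2$ indicates an error at $v$, and $w_v^2=w_v$. The *axioms* are

$$\alpha_v:=w_v\prod_{a\in\operatorname{in}(v)}(1-w_a)\quad\text{for each gate }v,\qquad \alpha_R:=\frac{1-y_R}{2}\quad\text{for each check }R.$$

**Definition 3.1.** A *certificate* for a polynomial $p$ is an identity

$$p=\sum_{T,T'}Q_{TT'}\,y_Ty_{T'}+\sum_{\text{axioms }\alpha}q_\alpha\,\alpha,\qquad Q\succeq0. \tag{1}$$

Its *weight* is $\sum_{T,T'}|Q_{TT'}|+\sum_\alpha\|q_\alpha\|_1$. Its *degree* is the largest size of a set that indexes $Q$ or a monomial of some $q_\alpha$.

**Lemma 3.2.** *Suppose that each $p_i$ has a certificate of weight $W_i$ and degree at most $d$.*

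1. *If $c_i\ge0$, then $\sum_ic_ip_i$ has a certificate of weight at most $\sum_ic_iW_i$ and degree at most $d$.*
2. *The product $p_1p_2$ has a certificate of weight at most $W_1W_2$ and degree at most $3d+3$.*
3. *If $P\succeq0$, and the polynomials $r_i$ have degree at most $d$ and $\|r_i\|_1\le1$, then $\sum_{i,j}P_{ij}r_ir_j$ has a certificate of weight at most $\sum_{i,j}|P_{ij}|$ and degree at most $d$.*

We write $\vdash p\ge p'$ if $p-p'$ has a certificate of degree $O(1)$ and weight $(\log S)^{O(1)}$. The constants are absolute, and uniform over the indices in each statement. By Lemma 3.2, we may average any number of such inequalities, add polylogarithmically many, or multiply constantly many.

Call a gate $v$ *local over* a collection of gates $\mathcal T$ if unfolding $v$ into a formula, stopping at gates of $\mathcal T$, gives size $(\log S)^{O(1)}$ and depth $O(\log S)$.

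**Lemma 3.3.** *If $v$ is local over $\mathcal T$, then $\vdash w_v\le\sum_aw_a$. The sum runs, with multiplicity, over the leaves of the formula that lie in $\mathcal T$.*

This is the union bound. Applying it through a whole circuit would give weight exponential in the depth. We will apply it across only one layer at a time.

### 3.2. Encoding the Circuit

For a list of gates $\mathcal T$, possibly with repetitions, define its *bias* and *error rate* by

$$\beta(\mathcal T):=\mathbb E_{v\in\mathcal T}\,y_v,\qquad\gamma(\mathcal T):=\mathbb E_{v\in\mathcal T}\,w_v=\frac{1-\beta(\mathcal T)}2.$$

Let $h$ be the power of two with $\log_2S\le h<2\log_2S$.

**Lemma 3.4.** *From an $(S,D)$-circuit one can compute, in space $O(\log S)$, a checked circuit and lists of gates $\mathcal T_0,\dots,\mathcal T_{D'}$, with $D'=O(Dh)$, such that:*

1. *$\mathcal T_0$ consists of constants, and every gate of $\mathcal T_{t+1}$ is local over $\mathcal T_t$;*
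2. *a designated gate $o\in\mathcal T_{D'}$ computes the output of the original circuit;*
3. *$\vdash w_v\le16h^3\,\gamma(\mathcal T_t)$ for every $t$ and every $v\in\mathcal T_t$.*

The lists are the tables of the sum-check polynomials of Goldwasser et al. (2015), here over a field of polylogarithmic size. The third property says that one error forces many. Spielman (1996) made related use of polynomial codes for fault-tolerant computation.

### 3.3. Amplifying a Single Error

We next reduce the bias of a list that contains an error, by taking parities along expander walks. This is a classical construction (Ajtai et al., 1987; Naor & Naor, 1993; see also Ta-Shma, 2017). We need its analysis to have constant degree and small weight, although the walks have logarithmic length.

Let $\mathcal T=(v_1,\dots,v_N)$, let $A$ be the matrix of Lemma 2.1, and set $k=64h$. For every $0\le j\le k$, every walk $(i_0,\dots,i_j)$ in the multigraph $\Delta A$, and every $b\in\{0,1\}^j$, we provide a gate that computes the XOR of the $v_{i_l}$ with $b_l=1$:

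- if $j=0$, it is a constant-zero gate;
- if $b_j=0$, it is the gate of the length-$(j-1)$ prefix;
- if $b_j=1$, it is a new XOR gate whose inputs are the prefix gate and $v_{i_j}$.

Let $\mathcal T^+$ be the list of the $N(2\Delta)^k=N S^{O(1)}$ gates with $j=k$.

**Lemma 3.5.** *Let $w=w_v$ for some gate $v$, and let $0<\delta\le1/8$. If $\vdash w\,\gamma(\mathcal T)\ge\delta w$, then*

$$\vdash w\,\beta(\mathcal T^+)^2\le(1-\delta/2)^k\,w\qquad\text{and}\qquad\vdash w\,\gamma(\mathcal T^+)\ge\min\{4h\delta,\tfrac18\}\,w.$$

### 3.4. Adding Up the Layers

Apply the operation $+$ four times to $\mathcal T_t$, and let $\Pi_t$ be the squared bias of the result. This polynomial has degree two, yet it behaves like the indicator that the whole of $\mathcal T_t$ is correct. It can barely decrease from one layer to the next, so the weights of the layers add.

**Theorem 3.6.** *From an $(S,D)$-circuit one can compute, in space $O(\log S)$, a checked circuit with a gate $o$ that computes the same output, together with a rational certificate for $y_o$ of degree $O(1)$ and weight $D(\log S)^{O(1)}$.*

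The certificate is written in the variables $y$. It can therefore be constructed without knowing the values $x^*$.

## 4. Reduction to the Max-Cut SDP

We turn the certificate into linear equations over unit vectors, and the equations into a graph. The two lemmas of this section are proved in Appendix B.

### 4.1. From Certificates to Equations

A *sign system* is a list of equations of the form $\sum_{l=1}^8s_lx_{j_l}=0$, where $s_l\in\{\pm1\}$ and variables may repeat. A shorter equation with an even number of terms can be padded to this form with cancelling pairs.

If each variable $x_j$ is assigned a unit vector $v_j$, the *residual* of the equation is $\|\sum_ls_lv_{j_l}\|$. The system is *satisfiable* if it has a solution in $\{\pm1\}$. It is *$\rho$-violated* if every assignment of unit vectors, in any dimension, has average residual at least $\rho$.

**Lemma 4.1.** *From an $(S,D)$-circuit one can compute, in space $O(\log S)$, a sign system and a number $\rho=1/(D(\log S)^{O(1)})$. The system is satisfiable if the circuit accepts, and $\rho$-violated if it rejects.*

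Substituting $y_v=x_v^*x_v$ in a certificate changes only the signs of its coefficients. The reduction therefore knows how heavily each equation will be used, and repeats it in proportion.

### 4.2. From Equations to Graphs

Each equation becomes a pair of cliques. The occurrences of each variable are tied together by an expander, as in Papadimitriou and Yannakakis (1991).

**Lemma 4.2.** *From a sign system with $M$ equations one can compute, in logarithmic space, a $(\Delta+7)$-regular graph on $n=16M$ vertices whose Laplacian $L$ satisfies $L\preceq\lambda I$. If the system is satisfiable, then $u^TLu=\lambda n$ for some $u\in\{\pm1\}^n$. If it is $\rho$-violated and $\theta=\rho/64$, then $F_L(\theta)\le(\lambda-\theta^2)n$.*

Composing the two reductions gives the main result.

**Theorem 4.3.** *From an $(S,D)$-circuit one can compute, in space $O(\log S)$, a number $\theta=1/(D(\log S)^{O(1)})$ and a $(\Delta+7)$-regular graph on $n\le S^{O(1)}$ vertices whose Laplacian $L\preceq\lambda I$ has the following properties.*

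- *If the circuit accepts, then $F_L^*=\lambda n$, and a cut attains this value.*
- *If the circuit rejects, then $F_L^*\le F_L(\theta)\le(\lambda-\theta^2)n$.*

## 5. A Matching Algorithm

We now show that violation $\eta$ can be reached in depth $\tilde O(1/\eta)$. Iteration counts of this order are known for box-spectraplex games (Jambulapati & Tian, 2023), and we do not claim the count as new. We give a short direct method whose depth is easy to verify. It combines smoothing (Nesterov, 2005) with a coupling of gradient and mirror steps in the style of Allen-Zhu and Orecchia (2019). Its analysis is in Appendix C.

For a symmetric matrix $G$ and a positive probability vector $\pi$, define the convex function

$$\Phi(z):=\ln\operatorname{tr}\exp\big(G-\operatorname{diag}^\star(z)\big)+\langle\pi,z\rangle.$$

**Algorithm 1** Accelerated dual method

**input** $G$, $\pi$, and a radius $K\ge1$

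1. Set $\tau:=1/(16K)$, $t_{\max}:=\lceil16K\ln(8K)\rceil$, and $\bar z^{(0)}:=u^{(0)}:=0$.
2. For $t=0,\dots,t_{\max}-1$:
   - $z^{(t)}:=(1-\tau)\bar z^{(t)}+\tau u^{(t)}$;
   - $u_i^{(t+1)}:=u_i^{(t)}-2K\,\nabla_i\Phi(z^{(t)})/\pi_i$, clipped to $[-K,K]$, for each $i$;
   - $\bar z^{(t+1)}:=z^{(t)}+2\tau(u^{(t+1)}-u^{(t)})$.

**output** $\bar z:=\bar z^{(t_{\max})}$

**Lemma 5.1.** *The output satisfies $\Phi(\bar z)\le\min_{\|u\|_\infty\le K}\Phi(u)+1/2$.*

**Theorem 5.2.** *Let $C$ be a symmetric rational matrix of encoding length $\ell$, and let $1/\epsilon$ and $1/\eta$ be positive integers.*

1. *If $\|C\|\le1$, an $(\epsilon,\eta)$-estimate can be computed in size $\operatorname{poly}(\ell/(\epsilon\eta))$ and depth $\eta^{-1}\operatorname{polylog}(\ell/(\epsilon\eta))$.*
2. *If $C$ is diagonally dominant with positive diagonal, $F_C^*$ can be computed to relative error $\epsilon$ in size $\operatorname{poly}(\ell/\epsilon)$ and depth $\epsilon^{-1}\operatorname{polylog}(\ell/\epsilon)$.*

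## 6. Consequences for Depth and Storage

The statements in this section are derived in Appendix D. Let $\mathrm{Gap}(\epsilon)$ be the problem of distinguishing $F_L^*\ge\lambda n$ from $F_L^*\le(1-\epsilon)\lambda n$ on $(\Delta+7)$-regular graphs.

**Corollary 6.1.** *For every fixed $\kappa>0$, the problem $\mathrm{Gap}(n^{-\kappa})$ is P-complete under logspace reductions. A language is in NC if and only if it reduces in logarithmic space to $\mathrm{Gap}(\log^{-c}n)$ for some constant $c$.*

The next result is in the spirit of strict P-completeness (Condon, 1994). A faster solver could be applied to its own circuit repeatedly, so a qualitative assumption is enough to fix the exponent.

**Corollary 6.2.** *Assume that, for some $\delta>0$, some language in P has no polynomial-size circuits of depth $O(N^\delta)$ on inputs of length $N$. Fix $c\in(0,1)$. Then, even on graphs of constant degree:*

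1. *no circuits of size $\operatorname{poly}(n/\epsilon)$ and depth $\epsilon^{-(1-c)/2}n^{o(1)}$ compute $F_L^*$ to relative error $\epsilon$;*
2. *no circuits of size $\operatorname{poly}(n/\eta)$ and depth $\eta^{-(1-c)}n^{o(1)}$ compute $(\eta^2,\eta)$-estimates for the cost $L/\lambda$.*

The reformulation of Pham et al. (2023) has optimal value $(F_L^*)^{1/2}$, so the first bound applies to it as well.

For storage there is an equivalence.

**Corollary 6.3.** *For each $a\in[0,1]$, the following are equivalent.*

1. *For costs with $\|C\|\le1$, an $(\eta^2,\eta)$-estimate can be computed in working storage $\eta^{-a}\operatorname{polylog}(\ell/\eta)$.*
2. *Every $(S,D)$-circuit can be evaluated in space $D^a\operatorname{polylog}S$.*

*Both hold if $\mathrm{Gap}(\epsilon)$ can be solved in working storage $\epsilon^{-a/2}\operatorname{polylog}(n/\epsilon)$.*

Both statements are true for $a=1$, although the algorithms need not run in polynomial time. When polynomial time is also required, Lemma 4.2 gives evidence that the linear storage of existing solvers is nearly optimal, even for computing only the value.

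**Proposition 6.4.** *Let $0<\delta<1$. If $\mathrm{Gap}(1/(4\lambda n^2))$ can be solved in polynomial time with working storage $O(n^{1-\delta})$, then reachability in directed graphs with $m$ arcs can be decided in polynomial time and space $O(m^{1-\delta})$.*

For sparse directed graphs, the best polynomial-time space bound known to us is $m/2^{\Theta(\sqrt{\log m})}$ (Barnes et al., 1998).

## A. Proofs for Section 3

*Proof of Lemma 3.2.* Part 1 is immediate. For part 3, let $V$ be the matrix whose rows are the coefficient vectors of the $r_i$, and take $Q=V^TPV$.

For part 2, write $p_i=\sigma_i+\iota_i$ for the two sums in (1), and let $s_i$ and $t_i$ be their weights. Every axiom has $\|\alpha\|_1=1$, so $\|\sigma_i\|_1\le s_i$ and $\|p_i\|_1\le s_i+t_i$. Now

$$p_1p_2=\sigma_1\sigma_2+\iota_1\sigma_2+p_1\iota_2.$$

The first term is covered by part 3 with $P=Q_1\otimes Q_2$. The other two are combinations of axioms with multipliers of degree at most $3d+3$. The total weight is at most $s_1s_2+t_1s_2+(s_1+t_1)t_2=W_1W_2$. □

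*Proof of Lemma 3.3.* Suppose that $\operatorname{in}(v)=\{a,b\}$, and let $e=1-(1-w_a)(1-w_b)$. Then

$$w_a+w_b-w_v=w_aw_b+(1-w_v)e-\alpha_v.$$

The first two terms on the right are idempotent, and hence are squares. This is a certificate of constant weight and degree. For a gate with fewer inputs, replace the missing $w$'s by zero.

Sum these identities over the nodes of the formula, excluding its leaves in $\mathcal T$. The intermediate terms cancel, which leaves $\sum_aw_a-w_v$. □

*Proof of Lemma 3.4.* Let $\mathbb F$ be the field with $8h^2$ elements, written in a fixed basis over $\mathbb F_2$. Fix $H\subset\mathbb F$ with $|H|=h$, and let $m=\lceil\log S/\log h\rceil\le h$. Name the original gates by points of $H^m$.

*The polynomials.* On $H^m$, let $c(\xi)$ indicate that $\xi$ is a NAND gate or the constant one. On $H^{3m}$, let $E(\xi,a,b)$ indicate that $\xi$ is a NAND gate with ordered inputs $(a,b)$. Extend $c$ and $E$ to polynomials over $\mathbb F$ of degree less than $h$ in each variable. Their values can be computed in space $O(\log S)$ by Lagrange interpolation. Define

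$$f_0=0,\qquad f_{l+1}(\xi)=c(\xi)+\sum_{a,b\in H^m}E(\xi,a,b)f_l(a)f_l(b).$$

By induction, $f_l$ gives the correct value at every gate of depth less than $l$. In particular, $f_{D+1}$ gives the output.

Between $f_l$ and $f_{l+1}$, insert the polynomial $E(\xi,a,b)f_l(a)f_l(b)$. Follow it by the $2m$ polynomials obtained by summing the coordinates of $(a,b)$ over $H$, one at a time. Regard all of these as functions on $\mathbb F^{3m}$. This gives a sequence $g_0,\dots,g_{D'}$ with $D'=(2m+2)(D+1)$. Each $g_t$ has total degree at most $5m(h-1)<5h^2$.

*The tables.* Let $\mathcal T_t$ contain one gate for each bit of each value of $g_t$. The number of values is $(8h^2)^{3m}\le h^{15m}\le(hS)^{15}$.

Each value of $g_{t+1}$ is obtained from $g_t$ by adding $h$ values, by multiplying two values and a known constant, or by adding a known constant. Addition is linear over $\mathbb F_2$ and multiplication is bilinear. So each bit is computed by a formula of polylogarithmic size and depth $O(\log h)$. Since $g_0=0$, properties 1 and 2 hold.

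*The checks.* Fix distinct nonzero $s_1,\dots,s_{5h^2}\in\mathbb F$. Univariate interpolation gives constants $\mu_i\in\mathbb F$ such that

$$g_t(\zeta)=\sum_i\mu_i\,g_t(\zeta+s_ir)\qquad\text{for all }\zeta,r\in\mathbb F^{3m}.$$

So each bit $v$ of $g_t(\zeta)$ equals the XOR of some of the bits of the values $g_t(\zeta+s_ir)$. For each $v$ and $r$, compute this XOR by a balanced formula with a new root $v'$, and add the check $\{v,v'\}$.

The difference $w_v-w_{v'}$ is a monomial times the axiom of this check. Lemma 3.3, together with $\vdash w_a\ge0$, therefore gives

$$\vdash w_v\le\sum_i\ \sum_{a\text{ a bit of }g_t(\zeta+s_ir)}w_a.$$

Average over $r$. Each point $\zeta+s_ir$ is uniformly distributed, so the right side becomes $5h^2\log_2(8h^2)\,\gamma(\mathcal T_t)$. Since $\log_2(8h^2)\le3h$, property 3 follows. □

*Proof of Lemma 3.5.* For a vector $u$ of $N$ polynomials, write $\bar u=\frac1N\sum_iu(i)$ and $|u|^2=\frac1N\sum_iu(i)^2$.

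Let $u_j(i)$ be the average of the variables $y$ of the gates indexed by a walk of length $j$ ending at $i$ and a string $b\in\{0,1\}^j$. For every $j$, this polynomial has degree one and $\|u_j(i)\|_1=1$. Also $|u_0|^2=1$ and $\bar u_k=\beta(\mathcal T^+)$.

Let $P$ be the diagonal matrix with entries $1-w_{v_i}=(1+y_{v_i})/2$. If $e$ is an XOR gate with inputs $a,b$ and check $R$, then $y_e-y_ay_b=2y_e\alpha_R$. It follows that $u_{j+1}(i)-(PAu_j)(i)$ is a combination of axioms of constant weight and degree. Multiplying by $u_{j+1}(i)+(PAu_j)(i)$ and averaging shows the same for

$$|u_{j+1}|^2-|PAu_j|^2. \tag{2}$$

Write $A=(J+B)/2$. Then $\|B\|\le1$, and the absolute row sums of $B$ are at most $3$. Put $\gamma=\gamma(\mathcal T)$. The parallelogram law gives

$$|PAu|^2=\tfrac12|PJu|^2+\tfrac12|PBu|^2-\tfrac14|P(J-B)u|^2.$$

Since the entries of $P$ are idempotent, $|PJu|^2=(1-\gamma)\bar u^2$ and $|PBu|^2=|Bu|^2-|(I-P)Bu|^2$. Hence

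$$\begin{aligned}(1-\tfrac\delta2)|u|^2-|PAu|^2={}&\tfrac14|P(J-B)u|^2+\tfrac12|(I-P)Bu|^2\\&+\tfrac12\big(|u|^2-|Bu|^2\big)+\tfrac{1-\delta}2\big(|u|^2-\bar u^2\big)\\&+\tfrac12(\gamma-\delta)\bar u^2.\end{aligned} \tag{3}$$

Take $u=u_j$. The first two terms on the right are averages of squares of polynomials with bounded degree and bounded $\|\cdot\|_1$. The next two are quadratic forms given by the PSD matrices $(I-B^2)/N$ and $(I-J)/N$, whose entries have bounded absolute sum. By Lemma 3.2, all four have certificates of constant weight and degree.

Multiply (3) by $w=w^2$. The last term becomes the product of a square and the hypothesis $w(\gamma-\delta)$. Using (2), we obtain

$$\vdash w|u_{j+1}|^2\le(1-\delta/2)\,w|u_j|^2.$$

Add these $k$ inequalities with coefficients $(1-\delta/2)^{k-1-j}\le1$, and use $\vdash w\bar u_k^2\le w|u_k|^2$. This proves the first claim. The inequalities for different $j$ are only added, so the degree stays bounded.

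For the second claim, let $s=k\delta/2$ and $\delta'=\min\{4h\delta,1/8\}=\min\{s,1\}/8$. Put $c=1-2\delta'\ge3/4$. Then

$$(1-\delta/2)^k\le\frac1{1+s}\le1-\tfrac12\min\{s,1\}=1-4\delta'\le c^2.$$

With $\beta=\beta(\mathcal T^+)$, we have

$$w\big(\gamma(\mathcal T^+)-\delta'\big)=\tfrac12w(c-\beta)=\frac{w(c^2-\beta^2)+w(c-\beta)^2}{4c}.$$

The first term in the numerator is certified by the first claim, and the second is a square. □

*Proof of Theorem 3.6.* Start with the circuit of Lemma 3.4. Let $\mathcal U_t$ be the result of applying $+$ four times to $\mathcal T_t$, and let $\Pi_t=\beta(\mathcal U_t)^2$. The number of gates remains $S^{O(1)}$.

We have $\vdash\Pi_t\ge0$ because $\Pi_t$ is a square. Writing $\gamma=\gamma(\mathcal U_t)$, we also have $1-\Pi_t=4\gamma(1-\gamma)$, and both $\gamma$ and $1-\gamma$ are averages of idempotents. Therefore

$$\vdash0\le1-\Pi_t\le4\gamma(\mathcal U_t). \tag{4}$$

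*One error makes $\Pi_t$ small.* Let $v\in\mathcal T_t$. Multiplying property 3 of Lemma 3.4 by $w_v$ gives the hypothesis of Lemma 3.5 with $\delta=1/(16h^3)$. Three applications of that lemma raise $\delta$ to $1/8$. Since $(15/16)^{64h}\le e^{-4h}\le S^{-4}$, a fourth application gives

$$\vdash w_v\Pi_t\le S^{-4}w_v\le S^{-4}. \tag{5}$$

*One layer.* Every gate of $\mathcal U_{t+1}$ unfolds to a formula of size $O(k^4)$ and depth $O(k)$ over $\mathcal T_{t+1}$. It is therefore local over $\mathcal T_t$. By (4) and Lemma 3.3,

$$\vdash1-\Pi_{t+1}\le\sum_{a\in\mathcal T_t}c_aw_a,$$

where $c_a\ge0$ and $\sum_ac_a\le(\log S)^{O(1)}\le S$. Multiplying by $\Pi_t$ and using (5) gives $\vdash\Pi_t(1-\Pi_{t+1})\le S^{-3}$. The identity

$$\Pi_{t+1}-\Pi_t+S^{-3}=\Pi_{t+1}(1-\Pi_t)+\big[S^{-3}-\Pi_t(1-\Pi_{t+1})\big]$$

now shows that

$$\vdash\Pi_{t+1}\ge\Pi_t-S^{-3}. \tag{6}$$

*All layers.* The gates of $\mathcal U_0$ are local over the empty set, so (4) and Lemma 3.3 give $\vdash\Pi_0\ge1$. Add this inequality to the $D'$ inequalities (6). Since $D'S^{-3}\le1/4$, the polynomial $\Pi_{D'}-3/4$ has a certificate of constant degree and weight $D(\log S)^{O(1)}$. Finally,

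$$\tfrac12y_o=(1-w_o)(1-\Pi_{D'})+\big(\Pi_{D'}-\tfrac34\big)+\big(\tfrac14-w_o\Pi_{D'}\big).$$

The first and last terms are certified by (4) and (5).

*Space.* Gates, walks, positions in local formulas, and monomials of bounded degree all have names of $O(\log S)$ bits. The sums over formula nodes, over $j$, and over $t$ are single sums of explicit terms. The only recursion consists of the four applications of Lemma 3.5.

Each coefficient of the certificate is therefore an expression with a bounded number of nested sums and products of rationals, each over polynomially many terms. Such expressions can be evaluated in space $O(\log S)$ by the facts in Section 2.1. □

## B. Proofs for Section 4

*Proof of Lemma 4.1.* Take the certificate (1) for $y_o$ from Theorem 3.6, and let $d$ and $W$ be its degree and weight. Introduce a variable $x_T$ for every set $T$ of at most $2d+3$ gates. We first list equations $e$ with weights $\omega_e$.

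**(a)** For each nonzero $Q_{TT'}$, introduce four new variables $p,q,p',q'$. Include the following equations, each with weight $|Q_{TT'}|$:

$$x_T+x_{T'}=p+q,\qquad p-q=p'-q',\qquad p'+q'=x_{T\triangle T'}+x_\emptyset.$$

**(b)** For each gate $v$, let $I=\{v\}\cup\operatorname{in}(v)$. For each term $c\,y_T$ of the multiplier of $\alpha_v$, and each of the at most four assignments $\sigma\in\{\pm1\}^I$ that violate the truth table of $v$, include with weight $|c|$ the equation

$$\sum_{U\subseteq I}\Big(\prod_{a\in U}\sigma_a\Big)x_{T\triangle U}=0.$$

**(c)** For each check $R$ and each term $c\,y_T$ of the multiplier of $\alpha_R$, include $x_T=x_{T\triangle R}$ with weight $|c|$.

**(d)** Include $x_{\{o\}}+x_\emptyset=0$ with weight $1$.

Each equation has two, four or eight terms. The total weight is at most $4W+1$.

*Accepting circuits.* Set $x_T=x_T^*:=\prod_{v\in T}x_v^*$. In (a), if $x_T=x_{T'}$, take $p=q=x_T$ and $p'=q'=1$. Otherwise take $p=p'=1$ and $q=q'=-1$.

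The left side of (b) is $x_T^*\prod_{a\in I}(1+\sigma_ax_a^*)$. It vanishes because $\sigma$ differs from the true values. Equations (c) hold by the definition of a check, and (d) holds because $x_o^*=-1$.

*Rejecting circuits.* Now $x_o^*=1$. Assign arbitrary unit vectors to the variables. Write $v_T$ for the vector of $x_T$, and $r_e$ for the residuals. Define a linear functional on polynomials of degree at most $2d+3$ by

$$\mathcal L(y_T)=x_T^*\langle v_T,v_\emptyset\rangle.$$

We apply $\mathcal L$ to both sides of (1).

For unit vectors $a,b,a',b'$ and either choice of sign, the identity $\|a\pm b\|^2=2\pm2\langle a,b\rangle$ implies

$$|\langle a,b\rangle-\langle a',b'\rangle|\le2\,\|(a\pm b)-(a'\pm b')\|.$$

Thus $\langle v_T,v_{T'}\rangle$ and $\langle v_{T\triangle T'},v_\emptyset\rangle$ differ by at most twice the sum of the three corresponding residuals in (a). Since $Q\succeq0$,

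$$\mathcal L\Big(\sum Q_{TT'}y_Ty_{T'}\Big)\ge\sum Q_{TT'}\langle x_T^*v_T,x_{T'}^*v_{T'}\rangle-2\sum_{e\in\text{(a)}}\omega_er_e\ge-2\sum_{e\in\text{(a)}}\omega_er_e.$$

For a gate $v$, let $\sigma$ agree with $x^*$ on $\operatorname{in}(v)$ and satisfy $\sigma_v=-x_v^*$. This assignment violates the truth table, and

$$\mathcal L(y_T\alpha_v)=2^{-|I|}x_T^*\Big\langle\sum_{U\subseteq I}\Big(\prod_{a\in U}\sigma_a\Big)v_{T\triangle U},\ v_\emptyset\Big\rangle.$$

Its absolute value is at most the residual of the corresponding equation in (b). Likewise, $|\mathcal L(y_T\alpha_R)|$ is at most the corresponding residual in (c).

On the other side of (1), $\mathcal L(y_o)=\langle v_{\{o\}},v_\emptyset\rangle\le-1+r_{\text{(d)}}$. Combining these bounds gives

$$\sum_e\omega_er_e\ge\tfrac12.$$

*Removing the weights.* If $M_0$ equations were listed, repeat equation $e$ exactly $\lceil M_0\omega_e\rceil$ times. This gives at most $M_0(4W+2)$ equations. In the rejecting case their residuals sum to at least $M_0/2$. So any $\rho\le1/(8W+4)$ works. □

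*Proof of Lemma 4.2.* Each equation has eight slots. A slot $i$ holds a variable $j(i)$ and a sign $s(i)$. Create two vertices $i^+$ and $i^-$ for each slot, and add edges as follows.

- For each equation, place one clique on its eight vertices $i^{s(i)}$ and another on its eight vertices $i^{-s(i)}$.
- For each variable, take the matrix $A$ of Lemma 2.1 indexed by the slots of that variable. Place $\Delta A_{ii'}$ edges between $i^+$ and $(i')^-$.

The graph is $(\Delta+7)$-regular. Regard each edge of the second kind as a clique of size two. A clique on a vertex set $Z$ has Laplacian $|Z|I_Z-\mathbf 1_Z\mathbf 1_Z^T$. Every vertex lies in one clique of size eight and in $\Delta$ cliques of size two, so

$$L=\lambda I-\sum_Z\mathbf 1_Z\mathbf 1_Z^T. \tag{7}$$

In particular, $L\preceq\lambda I$. If $x$ satisfies the system, set $u_{i^\pm}=\pm x_{j(i)}$. Then $u$ sums to zero on every clique, and $u^TLu=\lambda n$.

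Now suppose that the system is $\rho$-violated. Let $X$ be feasible for $F_L(\theta)$, with Gram vectors $u_a$. By (7),

$$\mathcal E:=\lambda n-\langle L,X\rangle=\sum_Z\Big\|\sum_{a\in Z}u_a\Big\|^2.$$

For $a=i^\pm$, write $\tilde u_a=\pm u_a$ and $j(a)=j(i)$. Fix a variable $j$, and let $\bar v_j$ be the average of the $\tilde u_a$ with $j(a)=j$. On the slots of $j$, put $f_i=\tilde u_{i^+}-\bar v_j$ and $g_i=\tilde u_{i^-}-\bar v_j$.

Then $Jg=-Jf$, so $\langle f,Ag\rangle\le\langle f,(A-J)g\rangle\le\frac14(\|f\|^2+\|g\|^2)$, where norms and inner products are summed over the slots. The edges belonging to $j$ contribute

$$\Delta\big(\|f\|^2+\|g\|^2-2\langle f,Ag\rangle\big)\ge\|f\|^2+\|g\|^2$$

to $\mathcal E$. Summing over the variables gives $\sum_a\|\tilde u_a-\bar v_{j(a)}\|^2\le\mathcal E$.

Let $v_j$ be a unit vector closest to $\bar v_j$. For $j=j(a)$,

$$\|\tilde u_a-v_j\|\le2\|\tilde u_a-\bar v_j\|+\big|\|u_a\|-1\big|\le2\|\tilde u_a-\bar v_j\|+|X_{aa}-1|.$$

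By the Cauchy-Schwarz inequality, these distances sum to at most $2\sqrt{n\mathcal E}+\theta n$.

Under the assignment $(v_j)$, the residual of an equation is at most the norm of the sum over its first clique, plus the eight distances at the vertices of that clique. These cliques are disjoint, so the total residual is at most $\sqrt{M\mathcal E}+2\sqrt{n\mathcal E}+\theta n$. Dividing by $M=n/16$ gives

$$64\theta=\rho\le36\sqrt{\mathcal E/n}+16\theta.$$

Hence $\mathcal E\ge\theta^2n$. □

## C. Proofs for Section 5

*Proof of Lemma 5.1.* Let $x(z)$ be the diagonal of $\exp(G-\operatorname{diag}^\star(z))$ divided by its trace, so that $\nabla\Phi(z)=\pi-x(z)$. The Golden-Thompson inequality states that $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for symmetric $Y$ and $Z$. Together with $e^{-s}\le1-s+s^2$ for $|s|\le1$, it gives

$$\Phi(z+d)\le\Phi(z)+\langle\nabla\Phi(z),d\rangle+\sum_ix_i(z)d_i^2\qquad\text{whenever }\|d\|_\infty\le1. \tag{8}$$

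Fix $t$. Write $g=\nabla\Phi(z^{(t)})$, $x=x(z^{(t)})$, and $d=\tau(u^{(t+1)}-u^{(t)})$. The clipped update ensures that

$$g_id_i\le0,\qquad|d_i|\le\tfrac18,\qquad\pi_i|d_i|\le\tfrac18|g_i|.$$

Since $x_i\le\pi_i+|g_i|$, we get $x_i|d_i|\le|g_i|/4$. Applying (8) to the step $2d$ therefore gives

$$\Phi(\bar z^{(t+1)})\le\Phi(z^{(t)})+\langle g,d\rangle.$$

Fix $u$ with $\|u\|_\infty\le K$. Let $e_t=\Phi(\bar z^{(t)})-\Phi(u)$ and $R_t=\sum_i\pi_i(u_i^{(t)}-u_i)^2\le4K^2$. Convexity gives

$$\Phi(z^{(t)})+\tau\langle g,u-u^{(t)}\rangle\le(1-\tau)\Phi(\bar z^{(t)})+\tau\Phi(u).$$

Clipping is the projection onto the box in the $\pi$-weighted Euclidean norm. Its optimality condition gives $\langle g,u^{(t+1)}-u\rangle\le(R_t-R_{t+1})/(4K)$. Combining the last three inequalities,

$$e_{t+1}\le(1-\tau)e_t+\frac\tau{4K}(R_t-R_{t+1}).$$

Set $\Psi_t=e_t+\tau R_t/(4K)$. The second summand is at most $1/16$, so $\Psi_{t+1}\le(1-\tau)\Psi_t+\tau/16$. Also $e_0\le2K$, because $\|\nabla\Phi\|_1\le2$. Hence

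$$e_{t_{\max}}\le\tfrac1{16}+2Ke^{-\tau t_{\max}}\le\tfrac12.\qquad\square$$

*Proof of Theorem 5.2.* In each run of Algorithm 1 we compute a number $\hat\Phi\in[\Phi(\bar z),\Phi(\bar z)+\frac12]$. Put $c_n=\lceil\ln n+1\rceil$. We use the bounds

$$0\le\Phi(z)-\lambda_{\max}\big(G-\operatorname{diag}^\star(z)\big)-\langle\pi,z\rangle\le\ln n. \tag{9}$$

In particular, $\hat\Phi\ge\langle G,Y\rangle$ for every $Y\succeq0$ with $\operatorname{diag}(Y)=\pi$.

*Part 1.* Let $\pi=\mathbf 1/n$ and $K=2c_n/\eta$. For every $\sigma'=2^j\epsilon\le4/\eta$ with $j\ge0$, run the algorithm with $G=(K/\sigma')C$. These runs take place in parallel. Output the smallest of the numbers $n\sigma'\hat\Phi/K$. Each of them is at least $F_C^*$.

The function $\varphi(s)=F_C(s)/n$ is concave and nondecreasing, with values in $[-1,1]$. It therefore has a supergradient $\sigma\in[0,2/\eta]$ at $\eta$. Consider the run with the smallest $\sigma'\ge\sigma$. By (9) and the minimax theorem,

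$$\begin{aligned}\min_{\|u\|_\infty\le K}\Phi(u)&\le\ln n+\max_{Y\succeq0,\ \operatorname{tr}Y=1}\big[\langle G,Y\rangle-K\|\operatorname{diag}(Y)-\pi\|_1\big]\\&\le\ln n+\frac K{\sigma'}\max_{s\ge0}\big[\varphi(s)-\sigma's\big]\\&\le\ln n+\frac K{\sigma'}\big(\varphi(\eta)-\sigma\eta\big).\end{aligned}$$

Lemma 5.1 now gives $\sigma'\hat\Phi/K\le\varphi(\eta)-\sigma\eta+\sigma'\eta/2$. Either $\sigma'\le2\sigma$ or $\sigma'=\epsilon$. In both cases this bound is at most $\varphi(\eta)+\epsilon$.

*Part 2.* Let $\Lambda$ be the diagonal part of $C$, and set

$$b=c_n/\epsilon,\qquad K=2b,\qquad\pi=\operatorname{diag}(C)/\operatorname{tr}C,\qquad G=b\Lambda^{-1/2}C\Lambda^{-1/2}.$$

Let $X^*$ be optimal. Taking $Y=\Lambda^{1/2}X^*\Lambda^{1/2}/\operatorname{tr}C$ shows that $\hat\Phi\ge bF_C^*/\operatorname{tr}C$.

By strong duality, there is $z^*$ with $\operatorname{diag}^\star(z^*)\succeq C$ and $\langle\mathbf 1,z^*\rangle=F_C^*$. Complementary slackness and diagonal dominance give $z_i^*=(CX^*)_{ii}\in[0,2C_{ii}]$. So $u=b\Lambda^{-1}z^*$ lies in the box, and (9) gives $\Phi(u)\le\ln n+bF_C^*/\operatorname{tr}C$.

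By Lemma 5.1, the number $\hat\Phi\operatorname{tr}(C)/b$ lies between $F_C^*$ and $F_C^*+\epsilon\operatorname{tr}C$. This is relative error at most $\epsilon$, since $F_C^*\ge\operatorname{tr}C$.

*Depth and precision.* In both parts, $\|G\|$ and the iterates are polynomially bounded. By convexity and (8), the gradient of $\Phi$ is $O(1)$-Lipschitz from $\ell_\infty$ to $\ell_1$. One iteration is therefore a map with Lipschitz constant $O(K/\min_i\pi_i)$. So $O(t_{\max}\log(2K/\min_i\pi_i))$ bits of precision per iteration suffice to track the exact iterates within any fixed constant. This is polynomially many bits.

To this precision, the matrix exponential is given by a Taylor polynomial of polynomial degree. One iteration, and the final evaluation of $\Phi$, therefore have polynomial size and polylogarithmic depth. There are $O(K\log K)$ iterations, which gives the stated bounds. □

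## D. Proofs for Section 6

In the setting of Theorem 4.3, the output of the circuit is determined by any one of the following:

- the answer to $\mathrm{Gap}(\theta^2/\lambda)$;
- the value $F_L^*$ to relative error $\theta^2/(3\lambda)$;
- an $(\eta^2,\eta)$-estimate for $C=L/\lambda$ with $\eta=\theta/\lambda$, because $\eta\le\theta$ and $2\eta^2<\theta^2/\lambda$.

*Proof of Corollary 6.1.* The SDP value is additive over connected components, so taking disjoint copies of the graph preserves the relative gap. With polynomially many copies, $n^{-\kappa}\le\theta^2/\lambda$. This proves P-hardness.

For a language in NC, the depth $D$ is polylogarithmic in $S$. After copying so that $n\ge S$, the gap is at least $\log^{-c}n$ for some constant $c$. Both containments follow from Theorem 5.2. □

*Proof of Corollary 6.2.* Suppose that either family of circuits exists. Consider a language with polynomial-size circuits of depth $O(N^a)$, where $a>0$. Given an input, substitute it into the circuit, apply Theorem 4.3, and run the assumed solver.

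The reduction has polynomial size and polylogarithmic depth. It gives $1/\theta\le N^a\operatorname{polylog}N$ and $n\le N^{O(1)}$. The language therefore has polynomial-size circuits of depth

$$N^{a(1-c)+o(1)}=O\big(N^{a(1-c/2)}\big).$$

Every language in P starts with some finite $a$. After a constant number of repetitions, the exponent is below $\delta$ and the size is still polynomial. This contradicts the assumption. □

*Proof of Corollary 6.3.* Composing Theorem 4.3 with an algorithm as in statement 1, or with the stated algorithm for $\mathrm{Gap}$, gives statement 2. The bits of the graph are recomputed when needed, at an additional cost of $O(\log S)$ space.

Conversely, applying statement 2 to the uniform circuits of Theorem 5.2 gives statement 1. □

*Proof of Proposition 6.4.* Let $s$ and $t$ be the source and the target. Use a variable $x_a$ for each vertex, a variable $p_e$ for each arc, and a reference variable $x_0$. Take the $M=m+2$ equations

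$$x_s=x_0,\qquad x_t=-x_0,\qquad x_b-x_a=x_0+p_e\quad\text{for each arc }e=(a,b).$$

If $t$ is unreachable, set $x_0=1$, and let $x_a$ be $1$ on the reachable vertices and $-1$ elsewhere. Then $x_b-x_a\in\{0,2\}$ on every arc, so the system is satisfiable.

If $t$ is reachable, assign any unit vectors and put $\xi_a=\langle v_a,v_0\rangle$. Along an arc, $\xi$ decreases by at most the residual of that arc. Also $1-\xi_s$ and $\xi_t+1$ are at most the residuals of the first two equations. Following a simple path from $s$ to $t$ shows that the residuals sum to at least $2$.

The system is thus $(2/M)$-violated. Lemma 4.2 gives a graph with $n=16M$ vertices and $\theta=1/(2n)$. Running the assumed algorithm on this graph, and recomputing its bits on demand, decides reachability within the stated bounds. □
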